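# On the Exact Speedup of Random Asynchronous Value Iteration for Robust Semi-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider value iteration for a robust semi-Markov decision process in which each iteration updates a random fraction $p$ of the states. We ask how much faster or slower this can be than updating every state. For initial values on one side of the solution, we determine the exact extremes of the almost sure convergence factor, given the synchronous factor, $p$, and the numbers of tied optimal actions and tied worst-case models. From below, the speedup per backup has a sharp limit that does not depend on the uncertainty sets. With two actions it is $4.311\ldots$, the height constant of random binary search trees. Outside a null set of initial values, a speedup per iteration requires ties, unequal sojourn discounting, and an initial error of mixed sign. When all three are present, it can be arbitrarily large.**

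## I. Introduction

A decision support system for a human operator must re-solve its planning problem whenever its model of the operator changes. Gupta and Srivastava [1] formulate fidelity selection for such an operator as a robust adaptive semi-Markov decision process (SMDP). They solve it by value iteration (VI), updating either all states or a randomly chosen subset. Their theory gives the two methods the same limit and does not compare their speeds. In their experiment, the method that updates fewer states stops after 80 iterations, whereas the synchronous method needs 404.

This raises a basic question: *can updating only a random subset of states accelerate robust VI, and by how much?* We hold the uncertainty sets fixed in order to isolate the effect of the schedule, and we compare the two methods on the same model.

Convergence of asynchronous VI is classical [2], also with estimated models [3]. Rates are known for schedules with bounded gaps between updates [2], [4], [5]. For random schedules in Markov decision processes (MDPs), Tian, Young, and Sutton [6] match the synchronous guarantee up to a logarithmic factor and ask whether that factor is needed. For linear iterations, Frommer and Szyld [7] bound the expected residual of randomized relaxation using Perron weights. These rate results bound the error from above, so they do not limit the possible gain. To our knowledge, neither the largest gain nor the largest loss has been determined, even for ordinary MDPs.

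We determine both. The closest methodological precedent is the work of Baccelli and Konstantopoulos [8], who bound cycle times of stochastic max-plus systems by a branching random walk. A robust Bellman operator combines maxima, minima, and averages with unequal discount factors. We handle these together through a nonlinear Perron vector [9] and moments of both positive and negative order. Sharpness rests on the Hammersley–Kingman–Biggins theorem [10], [11].

We make four contributions: (i) two-sided bounds on the asynchronous convergence factor in terms of the synchronous one, (ii) a proof that both bounds are sharp for all parameter values, (iii) an identification of the conditions needed for a gain per iteration, and (iv) finite-time bounds, including one for the queue of [1] that is independent of the number of posterior samples.

Section II describes the model and Section III states the results. Section IV evaluates the constants, and Section V concludes. The proofs are in the Appendix.

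## II. Background and Problem Formulation

### A. Problem Setup

Let $\mathcal S$ be a set of $n$ states, $\mathcal A_s$ the set of actions at $s$, and $\gamma\in(0,1)$ the discount factor. Each pair $(s,a)$ has an uncertainty set $\mathcal P_{s,a}$ of joint laws $P(s',\tau)$ for the next state and the sojourn time $\tau\in\{1,2,\dots\}$. Nature chooses the law. Each law has a finite reward $R(s,a,P)$ and a *row*

$$M_P(s')=\sum_\tau\gamma^\tau P(s',\tau).$$

The *mass* $M_P\mathbf 1$ of a row lies in $(0,\gamma]$, and we write $b$ for the smallest mass. The robust Bellman operator [1], [12] is

$$TV(s)=\max_{a\in\mathcal A_s}\ \min_{P\in\mathcal P_{s,a}}\{R(s,a,P)+M_PV\}.\tag{1}$$

It is a monotone contraction in the max-norm $\|\cdot\|$, with fixed point $V^*$. Vector inequalities, including strict ones, hold in every coordinate. For $\eta\ge0$,

$$V'\ge V+\eta\mathbf 1\ \Longrightarrow\ TV'\ge TV+b\eta\mathbf 1.\tag{2}$$

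In the queue of [1], a state consists of a queue length and a cognitive state, and $|\mathcal A_s|\le4$. The uncertainty sets are built from posterior samples of the parameters $(\mu,\sigma^2)$ of a lognormal service time, which we round up to an integer. The law of $s'$ given $(\tau,s,a)$ is known.

### B. Random asynchronous VI

Given $V_0$ and random sets $B_t\subseteq\mathcal S$, define

$$V_{t+1}(s)=\begin{cases}TV_t(s),&s\in B_t,\\ V_t(s),&s\notin B_t.\end{cases}\tag{3}$$

We call the start *pessimistic* if $V_0<V^*$ and *optimistic* if $V_0>V^*$. The synchronous and asynchronous convergence factors are

$$\rho=\lim_{t\to\infty}\|T^tV_0-V^*\|^{1/t},\qquad \rho_{\rm a}=\lim_{t\to\infty}\|V_t-V^*\|^{1/t}.$$

A *backup* is the update of one state. If an iteration performs $pn$ backups on average, the *speedup per backup* is

$$\chi=\frac{\log\rho_{\rm a}}{p\log\rho},$$

and the speedup per iteration is $p\chi$.

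### C. Ties and rate functions

An action is *optimal*, and a law is *worst-case*, if it attains the respective maximum or minimum in (1) at $V=V^*$. A *tie* occurs when there is more than one. For real $k\ge1$, put $\varphi_k(r,\theta)=1-p+pkr^\theta$ and

$$\nu_k(p)=\inf_{x>0}\frac{\log(1-p+pke^x)}{x},\qquad g_k(\rho,p)=\inf_{\theta\ge1}\varphi_k(\rho,\theta)^{1/\theta}.$$

The substitution $x=\theta\log\rho$ gives

$$\rho^{\nu_k(p)}=\sup_{\theta<0}\varphi_k(\rho,\theta)^{1/\theta}.\tag{4}$$

Let $c_k'\le c_k$ be the positive roots of $c\log(ek/c)=1$.

## III. Convergence Rate of Random Asynchronous VI

The following assumptions hold throughout.

(A1) The sets $\mathcal S$, $\mathcal A_s$, and $\mathcal P_{s,a}$ are finite and do not change with $t$.

(A2) The sets $B_t$ are i.i.d., and $\mathbb P(s\in B_t)=p\in(0,1]$ for every $s$.

(A3) Each state has at most $d$ optimal actions, and each optimal action has at most $m$ worst-case laws.

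Assumption (A2) allows any dependence within an iteration, such as updating a single uniformly chosen state. We call the schedule *independent* if the states enter $B_t$ independently.

*Theorem 1:* Let $(k,\ell)=(d,m)$ for a pessimistic start and $(k,\ell)=(m,d)$ for an optimistic start. Then $\rho\in(0,1)$ exists, and $\rho_{\rm a}$ exists and is constant almost surely. Both depend on $V_0$ only through the type of start, and

$$\rho^{\nu_k(p)}\ \le\ \rho_{\rm a}\ \le\ g_\ell(\rho,p).\tag{5}$$

*Proof:* This is proved in Appendix A. ∎

Ties matter because some successors of a state have, by chance, been refreshed more than others. From below, the agent's maximum selects the most advanced successors, and nature's minimum selects the least advanced. From above, the roles are exchanged.

*Theorem 2:* Fix $\rho,p\in(0,1)$, integers $d,m\ge1$, a type of start, and the independent schedule. Over all models satisfying (A1) and (A3) with synchronous factor $\rho$,

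$$\inf\rho_{\rm a}=\rho^{\nu_k(p)},\qquad\sup\rho_{\rm a}=g_\ell(\rho,p).$$

Both values are approached by models with unit sojourn times.

*Proof:* The models are constructed in Appendix B. ∎

*Corollary 1:* In the setting of Theorems 1 and 2:

(i) Without ties, $\rho^p\le\rho_{\rm a}\le1-p+p\rho$. In particular, $\chi\le1$.

(ii) The supremum of the speedup per iteration is $\nu_k(p)\le1$. It equals $1$ exactly when $p\ge1/k$.

(iii) The supremum of $\chi$ over all models and all $p$ is $c_k$.

(iv) The infimum of $\chi$ over all models tends to $c_\ell'$ as $\rho\to1$ and then $p\to0$.

*Proof:* The calculations are at the end of Appendix B. ∎

The constant $c_2=4.311\ldots$ is Devroye's constant for the height of a random binary search tree [13]. For large arguments, $c_k\sim ek$ and $c_\ell'\sim1/\log\ell$.

At finite accuracy, exact ties are unnecessary. Adding rewards bounded by $r$ to an extremal model changes $V^*$ and every iterate by at most $r/(1-\gamma)$. Ties can therefore be broken without affecting the extremal behavior until the error reaches that order.

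We next allow an initial error of mixed sign. Here SMDPs behave differently from MDPs.

*Theorem 3:* (i) Suppose that $d=m=1$, or that all rows have the same mass. Then both types of start have the same $\rho$. For Lebesgue-almost every $V_0$, the synchronous factor is $\rho$, and almost surely

$$\liminf_{t\to\infty}\|V_t-V^*\|^{1/t}\ \ge\ \rho^{\nu_{dm}(p)}\ \ge\ \rho.$$

(ii) For all $p,\delta\in(0,1)$ and $\Lambda>1$, there are an SMDP with $d=2$, $m=1$ and a nonempty open set of starts from which the independent schedule gives $\rho_{\rm a}\le\rho^\Lambda$ with probability at least $1-\delta$.

*Proof:* Both parts are proved in Appendix C. ∎

For finite-time bounds, the number of choices can be replaced by a measure of how distinguishable they are. For a finite family $\mathcal Q$ of probability vectors, define

$$K(\mathcal Q)=\sum_{s'}\max_{Q\in\mathcal Q}Q(s'),\qquad C(\mathcal Q)=\min_{\bar Q}\max_{Q\in\mathcal Q}D(Q\|\bar Q),$$

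where $D$ is relative entropy and $\bar Q$ ranges over probability vectors. These are the Shtarkov sum [14] and the channel capacity of the family. Taking $\bar Q$ proportional to the coordinatewise maximum shows that

$$e^{C(\mathcal Q)}\le K(\mathcal Q)\le|\mathcal Q|.\tag{6}$$

Let $A=\max_s|\mathcal A_s|$ and $Q_P(s')=\sum_\tau P(s',\tau)$. For each $(s,a)$, let $M_{s,a}$ be the row of one worst-case law. Set

$$K=\max_{s,a}K(\{Q_P:P\in\mathcal P_{s,a}\}),\qquad C=\max_sC\Big(\Big\{\frac{M_{s,a}}{M_{s,a}\mathbf 1}:a\in\mathcal A_s\Big\}\Big).$$

*Theorem 4:* Let $\epsilon>0$.

(i) For every $V_0$ and $\theta\ge1$, with $k=\max\{A,K\}$,

$$\mathbb P\big(\|V_t-V^*\|>\epsilon\|V_0-V^*\|\big)\le2n\,\epsilon^{-\theta}\varphi_k(\gamma,\theta)^t.$$

If $V_0\le V^*$, one may take $k=K$.

(ii) If $V_0\le V^*-\eta\mathbf 1$ with $\eta>0$, then for $\theta<0$ and $k=e^C\le A$,

$$\mathbb P\big(\|V_t-V^*\|\le\epsilon\eta\big)\le\epsilon^{-\theta}\varphi_k(b,\theta)^t.$$

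(iii) In the queue of [1], suppose that the samples defining $\mathcal P_{s,a}$ satisfy $\mu\in[\mu_1,\mu_2]$ and $\sigma\in[\sigma_1,\sigma_2]$. Then, whatever their number,

$$K(\{Q_P:P\in\mathcal P_{s,a}\})\le1+\frac{\mu_2-\mu_1}{\sigma_1\sqrt{2\pi}}+\sqrt{\frac2{\pi e}}\,\log\frac{\sigma_2}{\sigma_1}.$$

*Proof:* This is proved in Appendix D. ∎

Choose $\theta=\max\{1,\log(2k)/\log(1/\gamma)\}$ in (i), so that $\varphi_k\le1-p/2$. Relative accuracy $\epsilon$ is then reached, with probability at least $1-\delta$, once

$$t\ge\frac2p\Big(\theta\log\frac1\epsilon+\log\frac{2n}\delta\Big).\tag{7}$$

The logarithm of the number of states enters additively, whereas it multiplies the horizon in the bound of [6] for asynchronous VI. By Corollary 1(iv), the factor $\log(2k)$ in $\theta$ cannot be removed.

## IV. Numerical Illustrations

The table evaluates the formulas of Section II-C. No simulation is involved.

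| $k$ | $\nu_k(0.1)$ | $\nu_k(0.25)$ | $c_k$ | $c_k'$ |
|---|---|---|---|---|
| 1 | 0.100 | 0.250 | 1 | 1 |
| 2 | 0.367 | 0.730 | 4.311 | 0.373 |
| 3 | 0.533 | 0.916 | 7.081 | 0.304 |
| 4 | 0.660 | 1 | 9.820 | 0.271 |

Take $\rho=0.95$, $p=0.25$, and a pessimistic start. Without ties, $\rho_{\rm a}\in[0.9872,0.9875]$, so the random method asymptotically needs between 4 and 4.08 times as many iterations as the synchronous method. With four tied actions, this ratio can be arbitrarily close to 1.

For the queue, suppose that every uncertainty set has $\mu_2-\mu_1\le\sigma_1$ and $\sigma_2\le2\sigma_1$. Then $K<1.74$, and (7) holds with $k=4$, just as it does for a known operator.

The estimates in the experiment of [1] change during the run, so our results do not dispute its iteration counts. They show that, for a fixed model and almost every start, the random method can have a better rate per iteration only when ties, unequal masses, and a mixed-sign initial error occur together.

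## V. Conclusions

We found the largest gain and the largest loss that random state selection can produce in robust VI from a one-sided start. The ties of one player determine the possible gain, and the ties of the other determine the possible loss. Unequal sojourn discounting permits a further, unbounded gain from starts of mixed sign.

Two points remain open. Our extremal models are general MDPs, so the range for the particular queue of [1] may be narrower. The exponent $\nu_{dm}$ in Theorem 3(i) is sharp when $d=1$ or $m=1$, and we do not know whether it is sharp otherwise.

## Appendix

### A. Proof of Theorem 1

We first prove a moment inequality, then apply it to homogeneous min-max maps, and finally reduce $T$ to such a map. Powers and logarithms of vectors are taken coordinatewise.

*Lemma 1:* Let $U\subseteq\mathcal S$ and $r>0$. For $s\in U$, let $\mathcal Q_s$ be a fixed finite family of probability vectors on $U$. Let $z_t\in\mathbb R_{\ge0}^U$ be determined by $B_0,\dots,B_{t-1}$, with $z_{t+1}(s)=z_t(s)$ for $s\notin B_t$. Then

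$$\mathbb E\,z_t(s)^\theta\le\varphi_k(r,\theta)^t\qquad(s\in U)$$

in each of the following cases:

(i) $\theta\ge1$, $z_0\le\mathbf 1$, every $K(\mathcal Q_s)\le k$, and $z_{t+1}(s)\le r\max_{Q\in\mathcal Q_s}Qz_t$ for $s\in B_t\cap U$;

(ii) $\theta<0$, $z_0\ge\mathbf 1$, every $C(\mathcal Q_s)\le\log k$, and $z_{t+1}(s)\ge r\min_{Q\in\mathcal Q_s}Qz_t$ for $s\in B_t\cap U$.

In both cases, almost surely $z_t(s)^\theta\le t^2\varphi_k(r,\theta)^t$ for all large $t$.

*Proof:* We claim that there is a probability vector $\bar Q_s$ such that

$$(Qz)^\theta\le k\,\bar Q_sz^\theta\quad\text{for all }Q\in\mathcal Q_s.\tag{8}$$

In case (i), take $\bar Q_s$ proportional to the coordinatewise maximum of $\mathcal Q_s$. Convexity gives $(Qz)^\theta\le Qz^\theta\le k\bar Q_sz^\theta$ for $z\ge0$.

In case (ii), every $z_t$ is positive. Take $\bar Q_s$ attaining $C(\mathcal Q_s)$. For $z>0$, two applications of Jensen's inequality give

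$$\theta\log(Qz)\le Q\log z^\theta\le D(Q\|\bar Q_s)+\log(\bar Q_sz^\theta).$$

This proves (8). Since $B_t$ is independent of $z_t$,

$$\mathbb E\,z_{t+1}(s)^\theta\le(1-p)\,\mathbb E\,z_t(s)^\theta+pkr^\theta\,\bar Q_s\,\mathbb E\,z_t^\theta.$$

Induction gives the moment bound. The last assertion follows from Markov's inequality and the Borel–Cantelli lemma. ∎

Call $G$ a *$(k,\ell)$-map* if each coordinate has the form $Gx(s)=\min_i\max_jM_{ij}x$ or $\max_j\min_iM_{ij}x$. Here the rows are nonnegative with masses in $[b,\gamma]$, every minimum has at most $k$ terms, and every maximum has at most $\ell$ terms. Such a map is continuous, monotone, and positively homogeneous.

*Lemma 2:* Let $G$ be a $(k,\ell)$-map, and let $e_t$ follow (3) with $G$ in place of $T$ and $e_0=\mathbf 1$. Then $\rho=\lim\|G^t\mathbf 1\|^{1/t}$ exists in $[b,\gamma]$, the limit $\rho_{\rm a}=\lim\|e_t\|^{1/t}$ exists and is constant almost surely, and (5) holds.

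*Proof:* Monotone homogeneous maps on the nonnegative cone satisfy $\|\Phi\Psi\mathbf 1\|\le\|\Phi\mathbf 1\|\,\|\Psi\mathbf 1\|$. Also $b^t\le\|e_t\|\le1$ and $b^t\le\|G^t\mathbf 1\|\le\gamma^t$. The limits therefore exist by the subadditive ergodic theorem [15].

We use a standard construction of a Perron vector [9]. For $\eta>0$, apply Brouwer's theorem to $x\mapsto(Gx+\eta\mathbf 1)/\|Gx+\eta\mathbf 1\|_1$ on the simplex. This gives a probability vector $u_\eta>0$ with

$$Gu_\eta+\eta\mathbf 1=r_\eta u_\eta.$$

Thus $Gu_\eta\le r_\eta u_\eta$, which implies $r_\eta\ge\rho$. Along a sequence $\eta\to0$, the bounded pairs $(u_\eta,r_\eta)$ converge to some $(u,r)$ with $Gu=ru$ and $r\ge\rho$. Since $u\le\mathbf 1$, we also have $r\le\rho$. Hence $Gu=\rho u$ and $r_\eta\to\rho$.

*Lower bound.* Let $U=\{s:u(s)>0\}$ and $z_t=e_t/u$ on $U$, so that $z_0\ge\mathbf 1$. For $s\in U$, freeze each maximum in $Gx(s)$ at an index that attains it for $x=u$. For either order of the two operations, this leaves a set $\mathcal M_s$ of at most $k$ rows such that

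$$Gx(s)\ge\min_{M\in\mathcal M_s}Mx\ \text{ for all }x,\qquad Mu\ge\rho u(s)\ \text{ for all }M\in\mathcal M_s.$$

Each such row defines a probability vector $Q(s')=M(s')u(s')/(Mu)$ on $U$, and

$$Me_t\ge(Mu)\,Qz_t\ge\rho u(s)\,Qz_t.$$

By (6), Lemma 1(ii) applies with $r=\rho$. It gives $\rho_{\rm a}\ge\varphi_k(\rho,\theta)^{1/\theta}$ for every $\theta<0$. Now use (4).

*Upper bound.* Freeze each minimum at an index that attains it for $x=u_\eta$. At each $s$, this leaves at most $\ell$ rows whose maximum bounds $Gx(s)$ from above, and each satisfies $Mu_\eta\le r_\eta u_\eta(s)$. Normalize these rows as before, using $u_\eta$. Lemma 1(i) then applies to $z_t=(\min_su_\eta(s))\,e_t/u_\eta$ with $r=r_\eta$. It gives $\rho_{\rm a}\le\varphi_\ell(r_\eta,\theta)^{1/\theta}$ for every $\theta\ge1$. Let $\eta\to0$ along the chosen sequence and take the infimum over $\theta$. ∎

*Proof of Theorem 1:* Define $Fx(s)=\max_a\min_PM_Px$, where $a$ ranges over the optimal actions at $s$ and $P$ over their worst-case laws. By finiteness, all other choices remain inactive near $V^*$. Hence

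$$T(V^*+x)=V^*+Fx\tag{9}$$

on some ball around $x=0$.

The norm $\|V_t-V^*\|$ never increases, and it contracts by a factor $\gamma$ over any period in which all states are updated. Almost surely, the error therefore stays in that ball from some time $t_0$ onward. By (2), a strictly one-sided error remains strictly one-sided.

After $t_0$, an optimistic error $V_t-V^*$ evolves under $F$, which is an $(m,d)$-map. A pessimistic error $V^*-V_t$ evolves under $x\mapsto-F(-x)$, which is a $(d,m)$-map. At time $t_0$ the error lies between two positive multiples of $\mathbf 1$. By monotonicity and homogeneity, it has the same convergence factor as the iteration started from $\mathbf 1$ at that time.

Lemma 2 holds simultaneously for all of the countably many starting times, and hence for $t_0$. The same reduction with $B_t=\mathcal S$ identifies $\rho$. ∎

### B. Proofs of Theorem 2 and Corollary 1

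We build finite models in which the recent history of each value is exactly a branching random walk.

*Theorem 5 (Hammersley–Kingman–Biggins; see [10] and [11, Theorem 1.3]):* Consider a branching random walk on $\mathbb R$ started from one particle at $0$. Suppose that the number of children is bounded, is at least one, and has mean greater than one, and that the displacements $X_i$ are bounded. Let $\psi(\theta)=\log\mathbb E\sum_ie^{\theta X_i}$. Then the largest position $W_h$ in generation $h$ satisfies $W_h/h\to\inf_{\theta>0}\psi(\theta)/\theta$ almost surely.

For a finite alphabet $J$ and $h\ge1$, let $\mathcal S_h=\mathbb Z_{h+1}\times J^h$. For $s=(i;x_1\cdots x_h)$ and $j\in J$, define the successor

$$s\cdot j=(i+1;\,x_2\cdots x_hj).$$

From any state, distinct words of length at most $h$ lead to distinct states. Indeed, words of different lengths lead to different first coordinates, and words of equal length can be read from the final letters.

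*Lemma 3:* Fix weights $w_j>0$ for $j\in J$, and put

$$\psi(\theta)=\log\Big(1-p+p\sum_jw_j^\theta\Big),\qquad v=\inf_{\theta>0}\frac{\psi(\theta)}\theta.$$

On $\mathcal S_h$, let $y_t$ follow (3) for the map $y\mapsto(\max_jw_jy(s\cdot j))_s$, with the independent schedule and $y_0=\mathbf 1$. For every $\epsilon>0$, there is an $h$ such that

$$\mathbb P\Big(\min_sy_{Nh}(s)\ge e^{(v-\epsilon)Nh}\Big)\to1\quad\text{as }N\to\infty.$$

*Proof:* Place a particle at state $s$ with position $0$, and read the sets $B_{t-1},\dots,B_0$ in that order. A particle whose state $s'$ belongs to the current set is replaced by particles at the states $s'\cdot j$, displaced by $\log w_j$. Other particles stay unchanged. Unrolling the recursion shows that $\log y_t(s)$ is the largest final position.

During the first $h$ steps, the particles correspond to distinct words of length at most $h$, so they occupy distinct states. They therefore reproduce independently and form a branching random walk with transform $\psi$. Its reproduction law depends on neither $s$ nor $h$.

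Theorem 5 and bounded convergence give $\mathbb EW_h/h\to v$. When $|J|=1$, this is the direct identity $\mathbb EW_h/h=p\log w_1=v$. Choose $h$ with $\mathbb EW_h>(v-\epsilon)h$.

After each block of $h$ steps, discard all particles except one with the largest position. Different blocks use independent sets, so $\log y_{Nh}(s)$ is at least a sum of $N$ independent copies of $W_h$. The weak law of large numbers and a union bound over $\mathcal S_h$ finish the proof. ∎

*Proof of Theorem 2:* Use the states $\mathcal S_h$, zero rewards, unit sojourn times, and $\gamma=\rho$. Then $V^*=0$ and the synchronous factor is $\rho$. By Theorem 1, we may take $V_0=\pm\mathbf 1$. Write $e_t=|V_t|$. In each construction, only one player has a choice.

*The infimum.* Let $J=\{1,\dots,k\}$, and let choice $j$ lead from $s$ to $s\cdot j$. Give these choices to the agent for a pessimistic start and to nature for an optimistic start. In both cases a backup sets

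$$e(s)\leftarrow\rho\min_je(s\cdot j).$$

Thus $y_t=1/e_t$ is the process of Lemma 3 with $w_j=1/\rho$, for which $v=\nu_k(p)\log(1/\rho)$. For a suitable $h$, it follows that $\rho_{\rm a}\le e^\epsilon\rho^{\nu_k(p)}$.

*The supremum.* Let $\pi$ be a positive probability vector on a finite set $I$, and let $J=\{1,\dots,\ell\}\times I$. Choice $j$ leads from $s$ to $s\cdot(j,i)$ with probability $\pi_i$. Give these $\ell$ choices to nature for a pessimistic start and to the agent for an optimistic start. A backup replaces $e(s)$ by

$$\rho\max_j\sum_i\pi_i\,e(s\cdot(j,i))\ \ge\ \max_{j,i}\rho\pi_i\,e(s\cdot(j,i)).$$

By monotonicity and Lemma 3, a suitable $h$ gives $\log\rho_{\rm a}\ge v-\epsilon$, where now

$$\psi(\theta)=\log\Big(1-p+p\ell\rho^\theta\sum_i\pi_i^\theta\Big).$$

It remains to choose $\pi$ so that $v\ge\log g_\ell(\rho,p)$. The derivative of $\psi(\theta)/\theta$ has the sign of $\Delta(\theta)=\theta\psi'(\theta)-\psi(\theta)$. This function is nondecreasing on $(0,\infty)$ because $\psi$ is convex. With $H$ the entropy of $\pi$,

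$$\Delta(1)=\frac{p\ell\rho\,(\log\rho-H)}{1-p+p\ell\rho}-\log(1-p+p\ell\rho).$$

If this expression is nonpositive at $H=0$, take $|I|=1$. Then $\psi(\theta)/\theta$ is nonincreasing on $(0,1]$, so $v=\inf_{\theta\ge1}\psi(\theta)/\theta=\log g_\ell(\rho,p)$.

Otherwise the expression vanishes at some $H>0$, and we choose $\pi$ with that entropy. (This places the model at the freezing point of a directed polymer on a tree [16].) Then $\theta=1$ minimizes $\psi(\theta)/\theta$, so

$$v=\log(1-p+p\ell\rho)\ge\log g_\ell(\rho,p).$$

Since $\epsilon$ is arbitrary, both bounds in (5) are sharp. ∎

*Proof of Corollary 1:* (i) Jensen's inequality gives $\log(1-p+pe^x)\ge px$, and the ratio of the two sides tends to $1$ as $x\to0$. Hence $\nu_1(p)=p$. For the upper bound, take $\theta=1$.

(ii) Letting $x\to\infty$ gives $\nu_k(p)\le1$. If $pk\ge1$, then $1-p+pke^x\ge e^x$ for all $x$. If $pk<1$, the reverse strict inequality holds for large $x$.

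(iii) The case $k=1$ follows from (i), so let $k>1$. As $p\downarrow0$,

$$\frac{\log(1+p(ke^x-1))}{px}\ \uparrow\ \frac{ke^x-1}x.$$

All these functions extend continuously to the compact interval $[0,\infty]$, with values in $(0,\infty]$. Their minima $\nu_k(p)/p$ therefore increase to $c=\min_x(ke^x-1)/x$. At the minimizer, $c=ke^x>k$ and $x=1-1/c$. Thus $c\log(ek/c)=1$ and $c=c_k$.

(iv) Put $y(x)=1-\ell e^{-x}$. By Theorem 2, the infimum of $\chi$ is

$$\sup_{x\ge\log(1/\rho)}\frac{-\log(1-py(x))}{px}.$$

Only values $y\in(0,1)$ matter, and for these $y\le-\log(1-py)/p\le y/(1-p)$. The limit is therefore $c=\sup_{x>0}y(x)/x$. This equals $1$ for $\ell=1$. For $\ell>1$, the maximizer has $c=\ell e^{-x}<1$ and $x=1/c-1$, so $c=c_\ell'$. ∎

### C. Proof of Theorem 3

(i) Let $G_0x(s)$ be the minimum of $M_Px$ over all optimal actions at $s$ and their worst-case laws. This is a $(dm,1)$-map, and

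$$Fx'-Fx\ge G_0(x'-x).\tag{10}$$

If $d=m=1$, the maps $G_0$, $F$, and $x\mapsto-F(-x)$ coincide. If all masses are equal, all three send $\mathbf 1$ to $b\mathbf 1$. In either case they have a common factor $\rho$.

Fix a vector $W$ and a compact interval $I$. For $\eta\in I$, let $V_t^\eta$ be the iterates from $W+\eta\mathbf 1$, all with the same schedule. By monotonicity, these lie between the iterates from the two endpoints. Almost surely there is thus a time $t_0$ after which (9) applies to all of them.

Let $y_t$ be the asynchronous iterates of $G_0$ started from $\mathbf 1$ at time $t_0$. By (2) and (10), for $\eta<\eta'$ and $t\ge t_0$,

$$V_t^{\eta'}-V_t^\eta\ge b^{t_0}(\eta'-\eta)\,y_t.$$

Evaluate this at a state where $y_t$ is largest. It shows that the set

$$\{\eta\in I:\|V_t^\eta-V^*\|\le t^{-2}\|y_t\|\}$$

has diameter at most $2b^{-t_0}t^{-2}$. By the Borel–Cantelli lemma, almost every $\eta$ belongs to only finitely many of these sets. For such $\eta$, Lemma 2 gives

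$$\liminf_t\|V_t^\eta-V^*\|^{1/t}\ge\lim_t\|y_t\|^{1/t}\ge\rho^{\nu_{dm}(p)}.$$

Since $W$ and $I$ are arbitrary, Fubini's theorem yields the claim for almost every $V_0$.

The same argument with $B_t=\mathcal S$ bounds the synchronous lower limit from below by $\rho$. The upper limit is at most $\rho$, because every $V_0$ lies between a pessimistic and an optimistic start.

(ii) Choose $\gamma$ with $\gamma^\Lambda>1-p$, an integer $\kappa\ge2$ with $1-p+p\gamma^\kappa\le\gamma^\Lambda$, and $n\ge1/\delta$. On $\mathcal S=\mathbb Z_n$, give each state two actions with zero reward. Both lead to $s+1$, with sojourn times $1$ and $\kappa$. Then $V^*=0$ and

$$TV(s)=\max\{\gamma V(s+1),\ \gamma^\kappa V(s+1)\}.$$

Let $V_0$ have one positive entry and $n-1$ negative entries. Under synchronous updates, the positive entry circulates forever, so $\rho=\gamma$.

Under (3), a backup copies the sign at $s+1$ to $s$, as in the voter model. The number of positive entries is a bounded martingale. A suitable sequence of single-state updates makes all signs equal from any configuration, so the signs almost surely become equal. By optional stopping, they all become negative with probability $1-1/n$.

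The iterate is then a pessimistic start, whose synchronous factor is $\gamma^\kappa$. Theorem 1 with $m=1$, applied from that stopping time, gives $\rho_{\rm a}\le1-p+p\gamma^\kappa\le\gamma^\Lambda$. ∎

### D. Proof of Theorem 4

Write $x=V-V^*$, and let $a^*$ be an optimal action at $s$. Fixing either the agent's action or nature's laws in (1) gives

$$\min_{P\in\mathcal P_{s,a^*}}M_Px\ \le\ TV(s)-V^*(s)\ \le\ \max_{a\in\mathcal A_s}M_{s,a}x.\tag{11}$$

(i) We may assume $V_0\ne V^*$. Since $M_P\le\gamma Q_P$, (11) shows that the positive and negative parts of $(V_t-V^*)/\|V_0-V^*\|$ satisfy Lemma 1(i) with $r=\gamma$. Their families have Shtarkov sums at most $A$ and $K$, respectively. Apply Markov's inequality and a union bound over the $2n$ coordinates. If $V_0\le V^*$, the positive part is always zero.

(ii) By the second inequality in (11), $z_t=(V^*-V_t)/\eta$ satisfies Lemma 1(ii) with $r=b$ and $k=e^C$. Apply Markov's inequality to $z_t(s)^\theta$ at any one state.

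(iii) Let $f_{\mu,\sigma}$ be the normal density of the logarithm of the service time. The law $W(s'|\xi)$ of the next state, given that this logarithm equals $\xi$, does not depend on $(\mu,\sigma)$. Therefore

$$\sum_{s'}\max_{\mu,\sigma}\int f_{\mu,\sigma}(\xi)W(s'|\xi)\,d\xi\le\int\max_{\mu,\sigma}f_{\mu,\sigma}(\xi)\,d\xi.$$

The interval $[\mu_1,\mu_2]$ contributes $(\mu_2-\mu_1)/(\sigma_1\sqrt{2\pi})$ to the last integral. At distance $y$ from that interval, the maximizing $\sigma$ is the point of $[\sigma_1,\sigma_2]$ nearest to $y$. On each side, the ranges $y\le\sigma_1$ and $y\ge\sigma_2$ together contribute $1/2$. The remaining range contributes

$$\int_{\sigma_1}^{\sigma_2}\frac{dy}{y\sqrt{2\pi e}}=\frac{\log(\sigma_2/\sigma_1)}{\sqrt{2\pi e}}.$$

Adding these contributions proves the bound. ∎

## References

[1] P. Gupta and V. Srivastava, "On robust and adaptive fidelity selection for human-in-the-loop queues," in *European Control Conference*, 2021.

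[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] V. Gullapalli and A. G. Barto, "Convergence of indirect adaptive asynchronous value iteration algorithms," in *Advances in Neural Information Processing Systems*, 1994, pp. 695–702.

[4] Y. Zeng, F. Feng, and W. Yin, "AsyncQVI: Asynchronous-parallel Q-value iteration for discounted Markov decision processes with near-optimal sample complexity," arXiv:1812.00885.

[5] A. Mustafin, A. Olshevsky, and I. C. Paschalidis, "On value iteration convergence in connected MDPs," arXiv:2406.09592.

[6] T. Tian, K. Young, and R. S. Sutton, "Doubly-asynchronous value iteration: Making value iteration asynchronous in actions," in *Advances in Neural Information Processing Systems*, 2022.

[7] A. Frommer and D. B. Szyld, "On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations," arXiv:2209.03757.

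[8] F. Baccelli and P. Konstantopoulos, "Estimates of cycle times in stochastic Petri nets," INRIA, Research Report 1572, 1992.

[9] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[10] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Advances in Applied Probability*, vol. 8, pp. 446–459, 1976.

[11] Z. Shi, *Branching Random Walks*, Lecture Notes in Mathematics, vol. 2151. Springer, 2015.

[12] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, no. 2, pp. 257–280, 2005.

[13] L. Devroye, "A note on the height of binary search trees," *Journal of the ACM*, vol. 33, no. 3, pp. 489–498, 1986.

[14] Y. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, no. 3, 1987.

[15] J. F. C. Kingman, "Subadditive ergodic theory," *Annals of Probability*, vol. 1, no. 6, 1973.

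[16] B. Derrida and H. Spohn, "Polymers on disordered trees, spin glasses, and traveling waves," *Journal of Statistical Physics*, vol. 51, pp. 817–840, 1988.
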